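# Convergence to Ranked Constraints: Gradient Ascent for Finite Log-Linear Grammars from Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a log-linear grammar is trained on unparsed sentences, the log-likelihood need not be concave and the weights can diverge. Theorems about limit points then say nothing about the grammar that is learned. We determine the outcome for gradient ascent with a constant step size below an explicit bound. For every finite set of proof trees with integer-valued properties, every corpus and every starting point, the weights satisfy
$$\lambda^{(k)}=v_1\ln k+v_2\ln\ln k+\dots+v_m\ln_m k+\lambda^*+o(1),$$
where $m\ge0$ and the vectors $v_j$ are rational and pairwise orthogonal. Hence all parse probabilities converge. The limit applies $m$ strictly ranked constraints and then a log-linear model. If the weights diverge, the log-likelihood approaches its limit at the exact rate $|v_1|^2/(\eta k)$, where $\eta$ is the step size. For the gradient flow, the expansion extends to infinite sets of proof trees, provided the normalizing constant is algebraic and steep and each training sentence has finitely many parses.

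**Zusammenfassung.** Wir bestimmen das Langzeitverhalten des Gradientenverfahrens mit hinreichend kleiner fester Schrittweite für endliche log-lineare Grammatiken mit ganzzahligen Merkmalen und unvollständige Daten. Die Gewichte besitzen stets eine Entwicklung nach iterierten Logarithmen. Die Wahrscheinlichkeiten der Analysen konvergieren daher auch dann, wenn die Gewichte divergieren.

## 1 Introduction

A probabilistic grammar is trained in order to choose among competing analyses. A basic requirement on a training procedure is therefore that the probabilities of these analyses settle down. For constraint-based grammars, Abney (1997) proposed log-linear models, estimated from parsed data by the method of Della Pietra, Della Pietra and Lafferty (1997). Riezler (1999) extended this approach to constraint logic programming (CLP) and to unparsed data. He proved that his Iterative Maximization (IM) algorithm increases the likelihood and that all limit points of the weights are critical points. Later work largely replaced iterative scaling by gradient methods (Johnson et al. 1999; Malouf 2002). For gradient ascent on an analytic function, the existence of one limit point already implies convergence (Absil, Mahony and Andrews 2005).

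However, there may be no limit point. Sparse data often favor giving some analyses probability zero, and no finite weights do so. The parse probabilities then depend on differences between diverging weights. Neither the monotonicity of the likelihood nor the convergence of $\lambda/|\lambda|$ prevents these differences from oscillating.

Precise results on diverging weights rely on further structure. For logistic regression on separable data, Soudry et al. (2018) found an expansion in iterated logarithms with a bounded remainder, and Ji and Telgarsky (2019) treated nonseparable data. Dudík, Schapire and Telgarsky (2022) developed a theory of convex optimization at infinity. All of these use convexity, which is lost when the parses are hidden. Ji and Telgarsky (2020) proved convergence of the direction for gradient flow on homogeneous networks that already classify the training data correctly. We know of no result that gives convergence of the probabilities for gradient ascent on a general incomplete-data likelihood.

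This paper proves such a result for finite models, and determines the weights up to an error that tends to zero. We do not assume concavity, separability, identifiability, nondegeneracy or a generic starting point.

The proof borrows two ideas from the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński (2000). One is to divide the objective by its leading monomial. The other is to add a small term that restores monotonicity. Their problem has one radial variable, known in advance. Ours has up to $n$ unknown directions of escape, each infinitely slower than the one before, and time is discrete. We find the directions one at a time, using a quotient similar to the normalized margin of Lyu and Li (2020).

Section 2 describes the model and gives an example with diverging weights. Section 3 presents the algorithm and the results, and Section 4 states their limits. The proofs are in the appendix.

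## 2 Log-Linear Models for CLP and Incomplete Data

A constraint logic program assigns to each query $y$, which encodes a sentence, a set $X(y)$ of proof trees, which encode its parses. A corpus $\mathcal Y$ is a finite, nonempty list of queries with $X(y)\neq\emptyset$. Let $\mathcal X$ be a set of proof trees containing all these $X(y)$.

**Definition 1.** Given property counts $\nu:\mathcal X\to\mathbb N^n$ and a strictly positive initial distribution $p_0$, put
$$p_\lambda(x)=Z_\lambda^{-1}e^{\lambda\cdot\nu(x)}p_0(x),\qquad L(\lambda)=\sum_{y\in\mathcal Y}\ln\sum_{x\in X(y)}p_\lambda(x),$$
where $Z_\lambda$ normalizes $p_\lambda$ on $\mathcal X$.

Unless stated otherwise, $\mathcal X$ is finite. This holds, for instance, when it consists of the parses of a finitely ambiguous training corpus, as in Riezler et al. (2000). Nothing is assumed about the constraints of the program.

Riezler's (1999) example has five queries and two properties $t_1,t_2$. Remove the single tokens of $y_2$ and $y_4$ from his corpus, together with their trees. Seven tokens of $y_1$ and $y_3$ remain, and each of these two queries has one tree, with property $t_1$. There is also one token of $y_5$, which has one tree with each property. For uniform $p_0$ and $\omega=e^{\lambda_2-\lambda_1}$,
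$$L=\ln(1+\omega)-8\ln(3+\omega),\qquad \frac{dL}{d\omega}=-\frac{5+7\omega}{(1+\omega)(3+\omega)}<0 .$$
Thus $L$ has no critical point, and a theorem about limit points is empty here. The example also shows that the limiting likelihood need not be attained at a critical point, contrary to the last corollary of that paper.

## 3 Estimation by Gradient Ascent

### 3.1 The Algorithm

Write $p[\,\cdot\,]$ for expectation, and let $\Delta$ be the Euclidean diameter of $\nu(\mathcal X)$. Then
$$\nabla L=\sum_{y\in\mathcal Y}\big(p_\lambda[\nu\mid y]-p_\lambda[\nu]\big),\qquad \nabla^2L=\sum_{y\in\mathcal Y}\big(\mathrm{Cov}_\lambda(\nu\mid y)-\mathrm{Cov}_\lambda(\nu)\big).$$
Each covariance matrix lies between $0$ and $\frac14\Delta^2I$. Hence $\|\nabla^2L\|\le\beta:=\frac14|\mathcal Y|\Delta^2$.

**Definition 2 (Gradient ascent).** Fix $\eta>0$ with $\eta\beta<1$. From any $\lambda^{(0)}\in\mathbb R^n$, put
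$$\lambda^{(k+1)}=\lambda^{(k)}+\eta\nabla L(\lambda^{(k)}).$$

Like IM, this algorithm maximizes a tangent lower bound on $L(\lambda+\gamma)-L(\lambda)$. Here the bound is the quadratic function $\gamma\cdot\nabla L(\lambda)-|\gamma|^2/(2\eta)$, as in Böhning and Lindsay (1988).

### 3.2 The Asymptotic Form of the Weights

Put $\ln_0t=t$ and $\ln_{j+1}t=\ln\ln_jt$. Theorem 4 and Corollary 5 of the appendix give an integer $0\le m\le n$, nonzero pairwise orthogonal vectors $v_1,\dots,v_m\in\mathbb Q^n$, and $\lambda^*\in\mathbb R^n$ such that
$$\lambda^{(k)}=\sum_{j=1}^m v_j\ln_jk+\lambda^*+o(1).\tag{1}$$
The case $m=0$ is ordinary convergence. If $m\ge1$ and $L_\infty=\lim L(\lambda^{(k)})$, then
$$L_\infty-L(\lambda^{(k)})\sim\frac{|v_1|^2}{\eta k}.\tag{2}$$
For a given model and corpus, only finitely many tuples $(L_\infty,v_1,\dots,v_m)$ occur over all starting points and admissible step sizes.

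The same conclusions hold for conditional models, in which each query is normalized over its own finite set of competitors, as in contrastive estimation (Smith and Eisner 2005). The set of all proof trees may then be infinite.

### 3.3 The Limiting Grammar

Let $F$ be a finite nonempty set of proof trees with given counts $\nu$ and positive initial weights $p_0$. It may be the set of parses of a new sentence. Keep the trees in $F$ that maximize $v_1\cdot\nu$. Among these, keep those that maximize $v_2\cdot\nu$, and so on. Call the final set $F^*$. By Corollary 6,
$$p_{\lambda^{(k)}}(\,\cdot\mid F)\longrightarrow p_{\lambda^*}(\,\cdot\mid F^*).\tag{3}$$
The filter has the form of strict domination in Optimality Theory (Prince and Smolensky 2004), with rational combinations of properties as its constraints. It is well known that widely separated weights can imitate such a ranking (see Goldwater and Johnson 2003). Equation (3) says that every divergent run produces one.

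Table 1 lists three examples, each with uniform $p_0$. The first is that of Section 2. In the second, an observed query has two trees with counts $0$ and $2$, and an unobserved query has one tree with count $1$. Here the corpus supports two opposite rankings, and the starting point decides between them. In both examples, $v_1$ is found by inserting (1) into (2).

| Example | $L$, with $w_i=e^{\lambda_i}$ | Ranked constraints |
|---|---|---|
| Reduced corpus | $\ln(1+w_2/w_1)-8\ln(3+w_2/w_1)$ | $v_1=(\frac12,-\frac12)$ |
| Two readings | $\ln(1+w^2)-\ln(1+w+w^2)$ | $v_1=\operatorname{sign}\lambda^{(0)}$, if $\lambda^{(0)}\ne0$ |
| Nested properties (flow) | $-\ln(1+w_1+w_1w_2+\dots+w_1\cdots w_n)$ | $v_j=-e_j$ for $j=1,\dots,n$ |

*Table 1: Limits of gradient training.*

The third example shows that all $n$ levels can occur. Along the flow $\dot\lambda=\nabla L$, every $w_j$ decreases, so the derivative of $1/w_j$ is comparable to $w_1\cdots w_{j-1}$. By induction, $1/w_j$ is comparable to $\ln_{j-1}t$.

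## 4 Conclusion

For finite log-linear grammars, gradient ascent with $\eta\beta<1$ always produces a well-defined limiting grammar from unparsed data. It consists of a ranking of constraints followed by a log-linear model, and it satisfies the likelihood equations. Ranks below the first emerge at speed $\ln\ln k$ or slower, so they may be invisible in a run of practical length.

We do not claim that the limit is a local maximum. The theorem concerns exact gradient ascent. It does not cover sampled gradients, or IM, whose steps are rescaled by the current expectations. For joint models on infinitely many proof trees, Corollary 5 treats only the gradient flow, with finite ambiguity and a steep algebraic normalizing constant. General infinite programs are not treated.

## A Gradient Ascent: Propositions and Proofs

Let $\Omega\subseteq\mathbb R^n$ be open and connected. Let $\mathcal F$ be the ring of real analytic functions on $\Omega$ that are algebraic over $\mathbb R(e^{\lambda_1},\dots,e^{\lambda_n})$. It is closed under partial derivatives and under division by members without zeros. It contains $e^{\mu\cdot\lambda}$ for every $\mu\in\mathbb Q^n$.

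We assume throughout that **$L$ is bounded above, and that $L\in\mathcal F$ or $e^L\in\mathcal F$.** In both cases $\partial_iL\in\mathcal F$.

A subspace is *rational* if it is spanned by rational vectors. We write $P_R$ for the orthogonal projection onto $R$. Constants $C$ may change from line to line, and $\asymp$ means comparability up to positive constants.

A *run* is a curve $\lambda:[0,\infty)\to\Omega$ of one of two kinds:

- a solution of the gradient flow $\dot\lambda=\nabla L(\lambda)$;
- the linear interpolation of gradient ascent iterates, with $\lambda(k\eta)=\lambda^{(k)}$, provided $\eta\sup_t\|\nabla^2L(\lambda(t))\|<1$.

Every run satisfies
$$\nabla L(\lambda(t))=G(t)\dot\lambda(t),\qquad G=G^{\mathsf T},\qquad \kappa I\le G\le2I\tag{4}$$
for some $\kappa>0$. For the flow, $G=I$. For gradient ascent,
$$G(t)=I+\int_{k\eta}^t\nabla^2L(\lambda(s))\,ds\qquad(k\eta\le t<(k+1)\eta).$$
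By (4), $L$ increases to a limit $L_\infty$ and $\int|\dot\lambda|^2<\infty$. So $\nabla L\to0$ along some sequence of times tending to infinity. For gradient ascent this holds along every such sequence.

Lemma 1 says that the normal to the graph of $\ln f$ lies exponentially close to a rational space of slowly growing linear forms. Its proof uses the description of logarithmic limits by boundary divisors familiar from tropical geometry (Hacking, Keel and Tevelev 2009).

**Lemma 1.** *For each $f\in\mathcal F$ there are a finite family $\mathcal R_f$ of rational subspaces of $\mathbb R^{n+1}$ and a finite set $\mathcal C_f\subset\mathbb R$ with the following properties. Put $U=\ln f$ and $N=(\nabla U,-1)$. Let $\lambda_k\in\Omega$ be any sequence with $f(\lambda_k)>0$, and let $U_k,N_k$ be the values at $\lambda_k$.*

*(a) If $\rho_k\to\infty$, then there are $R\in\mathcal R_f$, $\alpha>0$ and a subsequence along which*
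$$|P_R(\lambda_k,U_k)|=o(\rho_k),\qquad \operatorname{dist}(N_k,R)\le e^{-\alpha\rho_k}|N_k|.$$

*(b) If $\nabla U(\lambda_k)\to0$, then a subsequence of $U_k$ converges to an element of $\mathcal C_f$.*

*Proof.* We may assume $f\not\equiv0$. Let $\Gamma\subset\mathbb P^1(\mathbb C)^{n+1}$ be the Zariski closure of the points $(e^{\lambda_1},\dots,e^{\lambda_n},f(\lambda))$. It is irreducible of dimension $n$. By resolution of singularities (Hironaka 1964), there are a smooth projective variety $\tilde\Gamma$ and a birational morphism $\tilde\Gamma\to\Gamma$ such that the zeros and poles of the coordinate functions $w_1,\dots,w_{n+1}$ form a divisor with simple normal crossings.

Cover $\tilde\Gamma$ by finitely many closed unit polydiscs, near each of which
$$w_i=h_i(\xi)\prod_j\xi_j^{m_{ij}}$$
with $h_i$ holomorphic and without zeros. Put $m_j=(m_{ij})_i\in\mathbb Z^{n+1}$.

Above each $\lambda$ with $f(\lambda)>0$ there is a point of $\tilde\Gamma$ at which
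$$\sum_iN_i\,dw_i/w_i=0.\tag{5}$$
For the dense set of $\lambda$ above which $\tilde\Gamma\to\Gamma$ is an isomorphism, this is the identity $dU=\nabla U\cdot d\lambda$. For the remaining $\lambda$ it follows by compactness and continuity.

At such a point all $w_i$ are finite and nonzero, so $\xi_j\neq0$ whenever $m_j\ne0$. For these $j$ put $s_j=-\ln|\xi_j|\ge0$. Taking $\ln|w_i|$, and applying (5) to $\xi_j\,\partial/\partial\xi_j$, we obtain uniformly
$$(\lambda,U)=\sum_js_jm_j+O(1),\qquad |N\cdot m_j|\le Ce^{-s_j}|N|.\tag{6}$$
Pass to a subsequence whose points lie in one polydisc and converge to some $\xi^*$.

(a) We may assume that each $s_j/\rho_k$ converges in $[0,\infty]$. Let $R$ be the orthogonal complement of those $m_j$ for which the limit is positive. Both claims follow from (6), and there are finitely many possible $R$.

(b) Here $N_k\to(0,-1)$. If $\xi_j^*=0$, then the last entry of $m_j$ vanishes by (6). So $w_{n+1}(\xi^*)$ is finite and nonzero. The fields $\partial/\partial\xi_j$ with $m_j=0$ or $\xi_j^*\ne0$ span the tangent space of the stratum of the divisor that contains $\xi^*$, where the complement of the divisor counts as a stratum. All $dw_i/w_i$ are bounded on these fields near $\xi^*$. In the limit, (5) shows that $\xi^*$ is a critical point of $w_{n+1}$ on this stratum. There are finitely many strata, and a regular function on a smooth complex variety has finitely many critical values. ∎

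We call $\rho_k$ the *scale* at which part (a) is applied. Lemma 2 controls the difference between discrete steps and the flow.

**Lemma 2.** *Fix a run. Let $t_k\to\infty$ and $\rho_k\to\infty$, and let $d_k$ be unit vectors. There are a subspace $R\subseteq\mathbb R^n$, $\alpha>0$ and a subsequence along which*
$$|P_R\lambda(t_k)|=o(\rho_k),\qquad |(G(t_k)-I)d_k|\le C|P_Rd_k|+e^{-\alpha\rho_k}.$$

*Proof.* For the flow take $R=0$. For gradient ascent, choose $\lambda_k$ on the segment containing $\lambda(t_k)$ such that
$$|(G(t_k)-I)d_k|\le\eta\,|\nabla^2L(\lambda_k)d_k|.$$
Then $\lambda_k-\lambda(t_k)\to0$. Apply Lemma 1(a) to $1+\partial_iL$ for each $i$ in turn. These functions tend to $1$ and have bounded gradients at $\lambda_k$. Let $R$ be the sum of the projections to $\mathbb R^n$ of the resulting subspaces. Then $|P_R\lambda_k|=o(\rho_k)$, and each row of $\nabla^2L(\lambda_k)$ is bounded and within $Ce^{-\alpha\rho_k}$ of $R$. Decreasing $\alpha$ gives the claim. ∎

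We now set up an induction over the directions of escape. Fix a run. Functions on $\Omega$ are evaluated at $\lambda(t)$, all statements concern large $t$, and $\int^t$ starts at a fixed large time.

Given a continuous nondecreasing function $\rho(t)\to\infty$, call $\varepsilon(t)$ *$\rho$-negligible* if $\int^\infty|\varepsilon|e^{\alpha\rho}\,dt<\infty$ for some $\alpha>0$. This property is preserved under multiplication by $e^{o(\rho)}$.

**Definition 3.** A *stage* consists of a rational subspace $V\subseteq\mathbb R^n$ with $\pi=P_{V^\perp}$, a function $f\in\mathcal F$, a function $\rho$ as above, a piecewise $C^1$ curve $z(t)\in V^\perp$ and a piecewise continuous function $c(t)>0$, such that:

- **(S1)** $|\pi\lambda|=o(\rho)$, and $\liminf|a\cdot\lambda|/\rho>0$ for every nonzero $a\in V$.
- **(S2)** $\pi G\dot z=-c\,\pi\nabla f$, and $\tau:=\int^tc$ is at most $e^{o(\rho)}$.
- **(S3)** $f\to0$, and both $\pi\dot\lambda-\dot z$ and $\dot f-\nabla f\cdot\dot z$ are $\rho$-negligible.

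Here $V$ is spanned by the directions already found, and $\tau$ is the clock of the remaining motion. By (S1), if $a\cdot\lambda=o(\rho)$ along any sequence of times tending to infinity, then $a\in V^\perp$. We use this fact repeatedly.

Lemma 3 is the induction step.

**Lemma 3.** *At any stage, either $\pi\lambda$ converges, or there is a nonzero $\mu\in V^\perp\cap\mathbb Q^n$ such that:*

1. *$\mu\cdot\lambda+\ln\tau$ converges, and $\tau f\to|\mu|^{-2}$.*
2. *There is a stage with subspace $V^+=V\oplus\mathbb R\mu$, a function $f^+$, and a clock $\tau^+$ for which $\tau^+/\ln\tau$ has a finite positive limit.*

*The pair $(\mu,f^+)$ belongs to a finite set that depends only on $f$.*

*Proof.* Put $r=|z|$ and $\sigma=\int^t|\dot z|$. By (S3), $\pi\lambda-z$ converges. If $\sigma$ is bounded, then $\pi\lambda$ converges. So assume $\sigma\to\infty$. Put $D=-\nabla f\cdot\dot z$. By (4) and (S2),
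$$D=\dot z\cdot G\dot z/c\;\asymp\;|\dot z|^2/c\;\asymp\;|\pi\nabla f|\,|\dot z|.\tag{7}$$
Where $f>0$, let $U$ and $N$ be as in Lemma 1.

**Step 1: gradient inequalities.** There is a constant $K$ such that, whenever $t\ge K$ and $f\ge e^{-\rho/K}$,
$$|N|\le K|\pi\nabla U|,\tag{8}$$
$$|\pi\nabla U|\ge U^2\quad\text{if }|U|\ge K(1+r).\tag{9}$$

Otherwise choose a violating time $t_k$ for each $K=k$. Along these times $U\to-\infty$ and $U=o(\rho)$. Lemma 1(a) at scale $\rho$ gives $R\subseteq V^\perp\times\mathbb R$. So along a subsequence $|P_V\nabla U|=o(|N|)$, and therefore $|N|\le2(1+|\pi\nabla U|)$. By Lemma 1(b), $|\pi\nabla U|$ stays away from zero. Thus (8) holds for large $k$, and it is (9) that fails.

In particular $1+r=o(|U|)$. Apply Lemma 1(a) at scale $|U|$, and let $(a,a_0)\in R$. Then $a\cdot\lambda=O(|U|)=o(\rho)$, so $a\in V^\perp$. This gives $a\cdot\lambda=o(|U|)$, and hence $a_0=0$. Since the last entry of $N$ is $-1$, we get $|N|\ge e^{\alpha|U|}$. Then $|\pi\nabla U|\ge U^2$ for large $k$, a contradiction.

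**Step 2: comparison of scales.** We show that eventually $f\ge e^{-\rho/K}$, and that
$$\sigma\asymp r\asymp|U|=o(\rho).\tag{10}$$

Put $E(t)=\int_t^\infty|\dot f+D|$. By (S3) we may enlarge $K$ so that eventually $E\le e^{-\rho/K}$. The function $f+E$ tends to $0$ and has derivative at most $-D$. Hence
$$g=f+E+e^{-\rho/K}$$
is positive, decreases to $0$, and satisfies $-dg\ge D\,dt$.

Call a time *low* if $f<e^{-\rho/K}$. Consider the interval on which $j\le\rho\le j+1$. From the infimum of its low times onward, $\int D\le f+E\le2e^{-j/K}$. By (7), (S2) and the Cauchy–Schwarz inequality, the rest of this interval contributes at most $e^{o(j)-j/(2K)}$ to $\sigma$. Summing over $j$, the low times contribute a finite length.

At all other times $f\le g\le3f$, and (7)–(9) give
$$|\dot z|\le\frac{CD}{g},\qquad\text{and}\qquad|\dot z|\le\frac{CD}{g\ln^2g}\quad\text{if }|\ln g|\ge K(1+r).$$
The first bound yields $\sigma\le C|\ln g|+C$. The integral of the second bound over $[t_0,\infty)$ is at most $C/|\ln g(t_0)|$.

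Suppose $|\ln g|\ge K(2+r)$ at a sufficiently late time $t_0$. While $z$ remains within distance $1$ of $z(t_0)$, the second bound applies at every time that is not low. The total length travelled in this period is then less than $1$. So the period never ends and $\sigma$ is bounded, a contradiction.

Thus eventually $|\ln g|<K(2+r)=o(\rho)$. Hence $e^{-\rho/K}=o(g)$ and $f\sim g$. Together with $r\le\sigma+C$, this proves the claim.

**Step 3: a rational limiting direction.** Put
$$u=-\pi\nabla U,\qquad b=cf,\qquad\hat z=z/r,\qquad B=\int^tD/f,\qquad q=B/r .$$
Then $\pi G\dot z=bu$, so $|\dot z|\asymp b|u|$. By (8), $|u|\ge1/K$. Also
$$\dot B=\dot z\cdot G\dot z/b\asymp|u||\dot z|.$$
Since $1/f=e^{o(\rho)}$, the function $\dot U+\dot B$ is $\rho$-negligible. So $U+B$ converges, and $q\asymp1$ by (10).

Apply Lemma 1(a) at scale $r$ along any sequence of times. Again $R\subseteq V^\perp\times\mathbb R$, so $|P_R(z,U)|=o(r)$. It follows that $N\cdot(z,U)=o(r|N|)$. Lemma 2 at scale $r$, with $d_k=\hat z(t_k)$, similarly gives a subspace of $V^\perp$ on which the projection of $\hat z$ tends to $0$. As the sequence was arbitrary,
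$$u\cdot\hat z=q+o(|u|),\qquad(G-I)\hat z\to0.\tag{11}$$

Write $\dot z=\dot r\hat z+z_\perp$ with $z_\perp\perp\hat z$, and put $\delta=|z_\perp|/|\dot z|$. By (11),
$$\dot r=\hat z\cdot G\dot z+o(|\dot z|)=bq+o(|\dot z|),$$
$$br\dot q=\dot z\cdot G\dot z-bq\dot r=z_\perp\cdot Gz_\perp+o(|\dot z|^2).$$
In terms of the parameter $s=\ln B$, which increases strictly to infinity, we obtain
$$\frac{dq}{ds}\ge\frac{\delta^2}{C}-o(1),\qquad\left|\frac{d\hat z}{ds}\right|=\frac{q|z_\perp|}{\dot B}\le C\delta.\tag{12}$$

Suppose that $\delta\to0$ and $-q\hat z\to\mu$ along some sequence of times. Then
$$bu=\pi G\dot z=bq\hat z+o(b|u|),$$
so $u\to-\mu$, and $N$ is bounded by (8). Take $R\in\mathcal R_f$ from Lemma 1(a) at scale $r$. The limit of $N$ gives $(\mu,-1)\in R$. The limit of $(z,U)/r$ gives $(\mu,|\mu|^2)\in R^\perp$. The difference of these two vectors is $(0,1+|\mu|^2)$, so
$$P_R(0,1)=\frac{(-\mu,1)}{1+|\mu|^2}.$$
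Since $R$ is rational, so is $\mu$. Moreover, $\mu$ lies in a finite set $\mathcal M$ determined by $\mathcal R_f$.

We deduce that $q$ converges. Otherwise choose a level strictly between its lower and upper limits that is not the norm of an element of $\mathcal M$. At late times when $q$ is near this level, $\delta$ is bounded away from zero, so $q$ increases by (12). Thus $q$ cannot cross the level downward, a contradiction.

Now (12) gives $\int_s^{s+1}\delta^2\to0$. Hence $\hat z$ changes by $o(1)$ on $[s,s+1]$, and this interval contains a point where $\delta=o(1)$. So every limit point of $-q\hat z$ lies in $\mathcal M$. The limit set of a bounded continuous curve is connected. Therefore $-q\hat z\to\mu$ for a single $\mu\in\mathcal M$, and $\mu\neq0$ because $q\asymp1$.

Put $V^+=V\oplus\mathbb R\mu$, $\pi^+=P_{(V^+)^\perp}$ and $W=U-\mu\cdot\lambda$. We have shown that
$$|\pi^+\lambda|=o(\sigma),\qquad-\mu\cdot\lambda\asymp\sigma,\qquad W=o(\sigma).\tag{13}$$
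Since $\sigma=o(\rho)$, condition (S1) holds for $V^+$ with $\rho^+=\sigma$.

**Step 4: the next stage.** Because $\mu$ is rational, $e^W=fe^{-\mu\cdot\lambda}$ belongs to $\mathcal F$. Apply Lemma 1(a) to $e^W$, and Lemma 2 to $\mu/|\mu|$, both at scale $\sigma$. By (13) and (S1) for $V^+$, the resulting subspaces are orthogonal to $V^+\times\{0\}$ and to $V^+$, respectively. Hence for some $\alpha>0$ and all large $t$,
$$|P_{V^+}\nabla W|\le e^{-\alpha\sigma}(1+|\nabla W|),\qquad|(G-I)\mu|\le e^{-\alpha\sigma}.\tag{14}$$
Indeed, times $t_k\to\infty$ violating (14) with $\alpha=1/k$ would contradict the two lemmas. By (8), we also have $1+|\nabla W|\le C|u|$.

Write $\approx$ for equality up to a $\sigma$-negligible function. Every $\rho$-negligible function is $\sigma$-negligible. So is $e^{-\alpha\sigma}|u||\dot z|$, because $|u||\dot z|\asymp\dot B$ and $B\asymp\sigma$. The same then holds for $e^{-\alpha\sigma}|\dot z|$.

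Define a curve $z^+$ in $(V^+)^\perp$ by
$$\pi^+G\dot z^+=\pi^+G\dot z=-b\,\pi^+\nabla W.\tag{15}$$
By (4) and (14), $|\dot z^+-\pi^+\dot z|\le Ce^{-\alpha\sigma}|\dot z|$. With (S3) and (14), this gives
$$\pi^+\dot\lambda\approx\dot z^+,\qquad\dot W\approx\nabla W\cdot\dot z\approx\nabla W\cdot\dot z^+,\tag{16}$$
$$\mu\cdot\dot\lambda\approx\mu\cdot G\dot z=-b\,\mu\cdot\nabla U\approx-b|\mu|^2.\tag{17}$$
Put $\theta=\int^tb$. By (17), $\mu\cdot\lambda+|\mu|^2\theta$ converges. By (13), $\theta\asymp\sigma$.

By (15), $-\nabla W\cdot\dot z^+\asymp b|\pi^+\nabla W|^2$. So (16) shows that $W$ has a limit in $[-\infty,\infty)$, and that
$$\int^tb\,|\pi^+\nabla W|^2=O(1+|W|)=o(\theta).$$
Thus $\pi^+\nabla W\to0$ along some sequence of times tending to infinity. By (14), $\nabla W\to0$ along it. By Lemma 1(b), the limit of $W$ is finite and belongs to $\mathcal C_{e^W}$. Write it as $\ln\ell$.

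It follows that $f=e^{W+\mu\cdot\lambda}\sim\ell'e^{-|\mu|^2\theta}$ for some $\ell'>0$. Since $\dot\theta=cf$, integration gives
$$e^{|\mu|^2\theta}\sim\ell'|\mu|^2\tau .$$
This proves assertion 1.

Finally put $f^+=e^W-\ell$ and $c^+=be^{-W}$. Then
$$\tau^+\sim\frac{\theta}{\ell}\sim\frac{\ln\tau}{\ell|\mu|^2},$$
and in particular $\tau^+=O(\sigma)$. Condition (S2) follows from (15), and (S3) follows from (16). This proves assertion 2. There are finitely many choices of $\mu$, and for each of them finitely many choices of $\ell$. ∎

Iterating Lemma 3 gives the main result.

**Theorem 4 (Convergence).** *Let $L$ be bounded above, with $L\in\mathcal F$ or $e^L\in\mathcal F$. For every run there are $0\le m\le n$, nonzero pairwise orthogonal $v_1,\dots,v_m\in\mathbb Q^n$ and $\lambda^*\in\mathbb R^n$ such that*
$$\lambda(t)=\sum_{j=1}^mv_j\ln_jt+\lambda^*+o(1).$$
*If $m\ge1$, then $t\,(L_\infty-L(\lambda(t)))\to|v_1|^2$. Over all runs, only finitely many tuples $(L_\infty,v_1,\dots,v_m)$ occur.*

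*Proof.* Take $V=0$, $z=\lambda$, and any continuous nondecreasing $\rho$ with $t+|\lambda|=o(\rho)$. If $e^L\in\mathcal F$, put $f=1-e^{L-L_\infty}$ and $c=e^{L_\infty-L}$. Otherwise put $f=L_\infty-L$ and $c=1$. By (4) this is a stage, and its clock satisfies $\tau_0\sim t$.

Apply Lemma 3 until $\pi\lambda$ converges. This happens after $m\le n$ steps, since each step increases $\dim V$. We obtain orthogonal rational vectors $\mu_1,\dots,\mu_m$ and clocks $\tau_j$, with $\tau_j$ asymptotic to a positive multiple of $\ln\tau_{j-1}$. By induction, $\ln\tau_{j-1}-\ln_jt$ converges. Hence $\mu_j\cdot\lambda+\ln_jt$ converges. The expansion follows with $v_j=-\mu_j/|\mu_j|^2$.

If $m\ge1$, the first stage gives
$$L_\infty-L\sim f\sim\frac1{|\mu_1|^2t}=\frac{|v_1|^2}{t}.$$

Lemma 1(b), applied to $e^L$ or to $1+\sup L-L$, leaves finitely many values of $L_\infty$. So there are finitely many initial functions $f$, and the last claim follows from the finiteness statement of Lemma 3. ∎

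Corollary 5 checks the hypotheses for grammars.

**Corollary 5.** *The conclusions of Theorem 4 hold from every starting point in the following cases.*

*(a) $\mathcal X$ is finite, and the run is the gradient flow or gradient ascent with $\eta\beta<1$. In particular, (1) and (2) hold. The same is true if each $y$ is normalized over its own finite set $X'(y)\supseteq X(y)$, with $\Delta$ the largest diameter of the sets $\nu(X'(y))$.*

*(b) $\mathcal X$ is countable, and $X(y)$ is finite for $y\in\mathcal Y$. The run is the gradient flow, started in the interior $\Omega$ of $\{\lambda:Z_\lambda<\infty\}$. The function $Z$ belongs to $\mathcal F$ and is steep, meaning that $|\nabla\ln Z|\to\infty$ at every boundary point of $\Omega$.*

*Proof.* In both cases $L\le0$ and $e^L\in\mathcal F$. For (a), take $\Omega=\mathbb R^n$ and use the Hessian bound of Section 3.1. Note that $\ln_j(\eta k)-\ln_jk$ converges for each $j\ge1$.

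For (b), we must show that the flow exists for all time. The finitely many conditional covariances are bounded, so $\nabla^2L\le CI$ on $\Omega$. Hence $\frac{d}{dt}|\dot\lambda|^2\le2C|\dot\lambda|^2$, and $\dot\lambda$ is bounded on bounded time intervals. The conditional expectations of $\nu$ are bounded, so $\nabla\ln Z$ is bounded on such intervals too. By steepness, the flow cannot reach the boundary of $\Omega$ in finite time. ∎

Corollary 6 identifies the grammar that is learned.

**Corollary 6.** *In the cases of Corollary 5, $p_\lambda(\cdot\mid F)$ converges to $p_{\lambda^*}(\cdot\mid F^*)$ for every finite nonempty set $F$ of proof trees. For the model of Definition 1 with finite $\mathcal X$, the limit $p^*=p_{\lambda^*}(\cdot\mid\mathcal X^*)$ gives every observed query positive probability and satisfies*
$$\sum_{y\in\mathcal Y}p^*[\nu\mid y]=|\mathcal Y|\,p^*[\nu].$$

*Proof.* For two trees $x,x'$ put $d=\nu(x)-\nu(x')$. Their log-odds are
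$$\sum_j(v_j\cdot d)\ln_jt+\lambda^*\cdot d+\ln\frac{p_0(x)}{p_0(x')}+o(1).$$
If all $v_j\cdot d$ vanish, this converges to the log-odds under $\lambda^*$. Otherwise it tends to $\pm\infty$, with the sign of the first nonzero $v_j\cdot d$. This proves the first claim.

Since $L$ increases and each of its terms is at most $0$, every observed query keeps probability at least $e^{L(\lambda(0))}$. The likelihood equations follow by passing to the limit along times at which $\nabla L\to0$. ∎
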